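# The Cost of Uniform Performance When Models Are Retrained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi and Namkoong showed that the worst-case loss over a Cressie–Read ball of order $k$ can be minimized at the rate $n^{-1/(p\vee2)}$, where $p=k/(k-1)$. Their guarantee covers a model that is trained once and then frozen. We determine how far it extends to the population that a system serves while it learns. Retraining their estimator after each observation is inconsistent, even for a one-dimensional linear loss. Up to logarithmic factors, the best possible rate is $n^{-1/(p\vee3)}$ for convex losses and $n^{-1/(1+p\vee2)}$ for general losses. Thus convexity changes the rate, which it does not do for a frozen model, and it moves the phase transition from $k=2$ to $k=3/2$. Our upper and lower bounds also match in the radius. At high accuracy, protecting subpopulations of mass $\alpha$ costs a factor $\alpha^{-1}$ in sample size with convexity and $\alpha^{-2}$ without it. If $n$ is unknown, the optimal rate for convex losses falls to $(\log n)^{-(p\wedge2)+o(1)}$.

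## 1 Introduction

A diagnostic or credit model should work well on every sizable group of the people it affects, including groups that nobody has labeled. Distributionally robust optimization pursues this goal by minimizing

$$
R(\theta;P)=\sup_{Q\ll P}\big\{\mathbb E_Q[\ell(\theta;X)]: D_{f_k}(Q\|P)\le\rho\big\},\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}. \tag{1}
$$

We take $k\in(1,\infty)$ and write

$$
p=\frac{k}{k-1},\qquad c=(1+k(k-1)\rho)^{1/k},\qquad \alpha=c^{-p}.
$$

The ball in (1) contains the conditional law $P(\cdot\mid A)$ exactly when $P(A)\ge\alpha$. Duchi and Namkoong [7] proved that the plug-in estimator, which minimizes (1) at the empirical distribution, attains the minimax rate $n^{-1/(p\vee2)}$ up to logarithms.

A deployed system usually learns from the people it serves, so different people meet different models. Let $X_1,X_2,\ldots$ be i.i.d. from $P$. A *procedure* chooses $\theta_t$ from $X_1,\ldots,X_{t-1}$, possibly at random, and then observes $X_t$ in full. Applying the requirement (1) to the first $n$ users gives the *served risk*

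$$
R_n=\sup_{Q}\big\{\mathbb E_{(T,X)\sim Q}[\ell(\theta_T;X)]: D_{f_k}(Q\|U_n\times P)\le\rho\big\}, \tag{2}
$$

where $U_n$ is uniform on $\{1,\ldots,n\}$ and the deployed models are held fixed. A subpopulation may now depend on arrival time. We study the excess

$$
\mathcal E_n=R_n-R^\star,\qquad R^\star=\inf_\theta R(\theta;P).
$$

When $\rho=0$, this is the average excess risk of the deployed models, and retraining inherits the usual rate. When $\rho>0$, two optimal models may place their large losses differently, and a population served partly by each can be worse off than one served by either. We use this in Section 2 to show that the retrained plug-in estimator is inconsistent.

Our main results are matching upper bounds (Section 3) and lower bounds (Section 4) on the number of observations needed for excess $\epsilon$. Omitting logarithms and the entropy of the model class, they are as follows.

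| Setting | Sample size | $\chi^2$ ball, $\rho\ge1$ |
|---|---|---|
| Train, then freeze | $\alpha^{-1}\epsilon^{-(p\vee2)}$ | $\rho/\epsilon^2$ |
| Serve while learning, convex loss | $\alpha^{-1}\epsilon^{-(p\vee3)}$ | $\rho/\epsilon^3$ |
| Serve while learning, general loss | $\alpha^{-1}\epsilon^{-(p\vee2)}\min\{(\alpha\epsilon)^{-1},\epsilon^{-p}\}$ | $\min\{\rho^2/\epsilon^3,\rho/\epsilon^4\}$ |

The first row is the rate of [7] with the radius made explicit. Its exponent survives only for convex losses with $k\le3/2$. The other two rows assume that $n$ is known. Section 5 shows that without this knowledge no polynomial rate is possible, and finds the exponent of the logarithmic rate for convex losses.

**Related Work.** Later work on the setting of [7] treats classification under Cressie–Read divergences [1], estimation of the robust risk for general divergences [13], and stochastic optimization algorithms [12, 15]. These guarantees concern a final model or estimate. Hashimoto et al. [10] use robust optimization under repeated retraining, and control the risk separately in each period.

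The closest earlier results are on risk-averse bandits. Sani, Lazaric and Munos [14] study the mean–variance of a reward sequence from finitely many arms. They observe that an optimistic algorithm fails when arms tie, and obtain normalized regret $n^{-1/3}$ by exploring and then committing. Vakili and Zhao [16] prove a matching lower bound. We borrow both the use of nearly tied actions and the idea of committing. The quantity $\mathcal E_n$ is an instance of the pseudo-regret of Cassel, Mannor and Zeevi [5], whose upper bounds assume a locally Lipschitz criterion. Cardoso and Xu [4] study convex bandits under conditional value-at-risk. Even-Dar, Kearns and Wortman [9] prove impossibility results for risk-sensitive criteria with adversarial data.

Unlike mean–variance, the risk (1) is not Lipschitz in the law of the loss: an event of mass $\delta$ can move it by $(\delta/\alpha)^{1/p}$. Our exponents come from the interaction of such events with the cost of changing models. Our lower bounds hold with full observation, so they do not rely on any need to explore.

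**Notation.** Losses take values in $[0,1]$ and are continuous on a compact metric space $\Theta$, which may be finite. A problem is *convex* if $\Theta$ and every $\ell(\cdot;x)$ are convex. Fix any $\rho_0>0$ and assume $\rho\ge\rho_0$. Except in Section 5 and Appendix D, positive constants $C$ and $\kappa$ depend only on $k$ and $\rho_0$. They may change between occurrences. In particular, $B:=c/(c-1)\le C$.

## 2 Formulation

The divergence constraint in (1) says that $L=dQ/dP$ satisfies $\|L\|_k\le c$. For a random variable $Z\in[0,1]$, Lemma 1 of [7] gives

$$
R(Z):=\sup_{L\ge0,\ \mathbb EL=1,\ \|L\|_k\le c}\mathbb E[LZ]=\min_{\eta\in\mathbb R}\big\{\eta+c\|(Z-\eta)_+\|_p\big\}. \tag{3}
$$

The objective on the right exceeds $1$ outside $I=[-1/(c-1),1]$, so the minimum is attained in $I$. Define the *tail scale*

$$
\sigma(\theta,\eta)=c\,\|(\ell(\theta;X)-\eta)_+\|_{L^p(P)}.
$$

Then

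$$
R(\theta;P)=\min_{\eta\in I}\{\eta+\sigma(\theta,\eta)\},\qquad
R_n=\min_{\eta\in I}\Big\{\eta+\Big(\frac1n\sum_{t=1}^n\sigma(\theta_t,\eta)^p\Big)^{1/p}\Big\}. \tag{4}
$$

The difficulty is that all the deployed models must share one threshold $\eta$.

By (3), $R(Z)$ is monotone in $Z$, concave in the law of $Z$, and equivariant under increasing affine maps. Concavity has two consequences that we use repeatedly. First,

$$
\mathcal E_n\ge\frac1n\sum_{t=1}^n\big(R(\theta_t;P)-R^\star\big)\ge0. \tag{5}
$$

Second, comparing laws as measures,

$$
\operatorname{Law}(Z')\ge(1-\gamma)\operatorname{Law}(Z)\quad\Longrightarrow\quad R(Z')\ge R(Z)-\gamma. \tag{6}
$$

The served risk also describes the losses actually incurred. Let $\widehat R_n$ be the robust risk (3) of the empirical law of $\ell(\theta_1;X_1),\ldots,\ell(\theta_n;X_n)$.

**Lemma 1.** *For every procedure and $n\ge3$, with probability at least $1-1/n$,*
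$$|\widehat R_n-R_n|\le C\Big(\frac{\log n}{\alpha n}\Big)^{1/(p\vee2)}.$$

The proof is in Appendix B.1.

### 2.1 Examples

Our convex examples all use the loss

$$
\ell(\theta;x)=(1-\theta)x_0+\theta x_1,\qquad \theta\in[0,1],\quad x\in[0,1]^2. \tag{7}
$$

Let $\phi(z)$ be the robust risk of a Bernoulli$(z)$ variable, and set

$$
\mu=2^{-p}\alpha,\qquad b=\phi(\mu).
$$

Let $P_0$ be the law of $X=(b,Y)$ with $Y\sim\operatorname{Ber}(\mu)$. Under $P_0$, every $\theta$ has robust risk $b$ and is therefore optimal. Using more than one of them is nevertheless costly.

**Lemma 2.** *Consider the loss (7) under $P_0$.*

*(a) If a fraction $w$ of the rounds use $\theta=0$ and the rest use $\theta=1$, then*
$$R_n\ge b+\kappa\,(1-w)^{1/p}\min\{1,w/\alpha\}.$$

*(b) If the rounds are split into two sets, of proportions $w$ and $1-w$, on which $\theta_t$ has averages $u$ and $u'$, then*
$$R_n\ge b+\kappa\,w(1-w)(u-u')^2.$$

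Part (a) is asymmetric. A small share $x$ of rounds with the constant loss costs at least order $x/\alpha$. The same share with the Bernoulli loss costs at least order $x^{1/p}$. These two costs produce the minimum in the last row of the table.

**Proposition 1.** *For the loss (7) under $P_0$, let $\theta_{t+1}$ be any plug-in estimator based on $X_1,\ldots,X_t$. Then $\liminf_n\mathbb E[\mathcal E_n]\ge\kappa$.*

Appendix A proves both statements.

## 3 Convergence Guarantees

As in [7], we measure complexity by covering numbers. Let $N_n$ be the size of a smallest $1/n$-net of $\{\ell(\theta;\cdot):\theta\in\Theta\}$ in the supremum norm, and put $H_n=\log(nN_n)$. Thus $H_n\le\log(nK)$ for $K$ models, and $H_n=O(d\log n)$ for a Lipschitz loss on a bounded subset of $\mathbb R^d$. In both theorems, $\epsilon\in(0,1]$ and $n\ge3$.

**Theorem 1.** *If*
$$
n\ge C\,\frac{H_n\log n}{\alpha\,\epsilon^{p\vee2}}\,\min\Big\{\frac1{\alpha\epsilon},\frac1{\epsilon^p}\Big\},
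$$
*there is a procedure such that, for every $P$, $\mathcal E_n\le\epsilon$ with probability at least $1-1/n$.*

The procedure freezes a model once it can find a nearly optimal one. The earlier models must be compatible with the threshold of this model, which is not yet known. We give two ways to arrange this, one for each term in the minimum. One retrains the plug-in estimator with an enlarged radius. The other keeps the threshold below its final value. Appendix B.2 has the details.

**Theorem 2.** *For a convex problem, the same conclusion holds if*
$$
n\ge C\,\frac{H_n\log n}{\alpha\,\epsilon^{p\vee3}}.
$$

Here the freezing time depends on the data. Let $s$ be the largest tail scale of a nearly optimal pair $(\theta,\eta)$. Convexity lets us certify near-optimality without examining much smaller scales, which takes about $\alpha^{-1}s^{2-p}\epsilon^{-2}$ observations. On average, each of those rounds adds about $s/n$ to the served risk. We therefore need $n\gtrsim\alpha^{-1}s^{3-p}\epsilon^{-3}$. The worst scale is $s\asymp1$ when $p<3$ and $s\asymp\epsilon$ when $p>3$. Appendix B.3 turns this outline into a proof.

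## 4 Lower Bounds

Define the minimax served risk by $\mathfrak M_n=\inf\sup_P\mathbb E[\mathcal E_n]$. The infimum runs over all randomized procedures, which may depend on $n$, $k$ and $\rho$.

### 4.1 Lower bounds for finite classes

**Theorem 3.** *Let $K\ge2$, $\Theta=\{1,\ldots,K\}$ and $\ell(j;x)=x_j$ for $x\in[0,1]^K$. If $0<\epsilon\le\kappa$ and*
$$
n\le\kappa\,\frac{\log K}{\alpha\,\epsilon^{p\vee2}}\,\min\Big\{\frac1{\alpha\epsilon},\frac1{\epsilon^p}\Big\},
$$
*then $\mathfrak M_n\ge\epsilon$.*

Theorem 1 is therefore sharp in accuracy, radius and entropy simultaneously, up to powers of $\log n$. In the proof (Appendix C.1), the class contains models of both types in Lemma 2(a). The procedure must serve many users before it can tell which type is better. If it guessed wrongly, it pays either for keeping its guess or for changing it.

### 4.2 Lower bounds for convex losses

**Theorem 4.** *For the loss (7), if $0<\epsilon\le\kappa$ and $n\le\kappa\,\alpha^{-1}\epsilon^{-(p\vee3)}$, then $\mathfrak M_n\ge\epsilon$.*

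We prove this in Appendix C.2. It matches Theorem 2 in accuracy and radius. Note that Theorem 3 with $K=2$ concerns the same loss (7), restricted to $\theta\in\{0,1\}$. Admitting the intermediate parameters changes the rate from $n^{-1/(1+p\vee2)}$ to $n^{-1/(p\vee3)}$, a polynomial improvement for every $k<2$.

## 5 Asymptotics

The procedures above use $n$ to decide when to freeze. We now fix $k$ and $\rho$ and follow a single procedure as $n\to\infty$. It cannot freeze permanently. Nor does it help to restart at each doubling of time, since each restart can split the served population into two large cohorts.

**Theorem 5.** *Let $q=p\wedge2$.*

*(a) Suppose the problem is convex, and some estimator based on $m$ observations has worst-case expected excess robust risk $O(m^{-a})$, where $a>0$. Then one procedure, not depending on $n$, satisfies*
$$\sup_P\mathbb E[\mathcal E_n]=O\big((\log n)^{-q}\big).$$

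*(b) For the loss (7), every procedure not depending on $n$ satisfies*
$$\limsup_{n\to\infty}\ (\log n)^q(\log\log n)^5\sup_P\mathbb E[\mathcal E_n]=\infty.$$

The hypothesis of (a) holds for Lipschitz losses on bounded subsets of $\mathbb R^d$, by [7, Section 4] or Lemma 5 below. The procedure moves slowly along segments joining successive estimates. The exponent $q$ is the order of uniform smoothness of $L^p$. Both parts are proved in Appendix D.

## 6 Discussion and further work

For fixed radius, the rate of [7] extends to the served population exactly in the convex case with $k\le3/2$. In the other cases, every procedure loses a polynomial factor in the worst case.

Two features of the problem delimit this conclusion. First, the shift may depend on arrival time. If the same shift had to apply in every round, the worst-case loss would be at most the average of the $R(\theta_t;P)$, and retraining would keep its rate. Second, our hard instances have well-separated, nearly optimal models, so they do not address a fixed problem with curvature.

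We have not determined the logarithmic factors in Theorems 1 and 2, or the optimal dependence on dimension in the convex case. The Kullback–Leibler limit $k=1$ is also outside our results.

## Appendix A. Proofs of Examples

### A.1 Preliminaries

The function $\phi$ is concave and nondecreasing, and $\phi(\alpha)=1$. For $0<z\le\alpha$,

$$
B^{-1}(z/\alpha)^{1/p}\le\phi(z)\le(z/\alpha)^{1/p}. \tag{8}
$$

The upper bound is (3) with $\eta=0$. For the lower bound, let $Y\sim\operatorname{Ber}(z)$ and take $L=1-a+aY/z$ with $a=(c-1)z^{1/p}<1$. Then $\|L\|_k\le1+az^{-1/p}=c$ and $\mathbb E[LY]\ge a$.

In particular, $1/(2B)\le b\le1/2$. The chord of $\phi$ from $\mu$ to $\alpha\ge2\mu$ has slope at least $1/(2\alpha)$. By concavity, for $\gamma\in[0,1]$,

$$
\phi((1+\gamma)\mu)\ge b+\kappa\gamma,\qquad \phi((1-\gamma)\mu)\le b-\kappa\gamma. \tag{9}
$$

We also need to correct a likelihood ratio that slightly exceeds its budget.

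**Lemma 3.** *If $Z\in[0,1]$, $L\ge0$, $\mathbb EL=1$ and $\mathbb EL^k\le c^k(1+\xi)$ with $\xi\ge0$, then $R(Z)\ge\mathbb E[LZ]-B\xi$.*

*Proof.* We may assume $a=B\xi<1$. The density $L'=(1-a)L+a$ satisfies $\|L'\|_k\le(1-a)c(1+\xi)+a\le c$, and $\mathbb E[L'Z]\ge\mathbb E[LZ]-a$. ∎

### A.2 Proof of Lemma 2

(a) We have $\sigma(0,\eta)=c(b-\eta)_+$. For $\eta\in I$, duality gives $\sigma(1,\eta)\ge b-\eta$. Keeping only the event $Y=1$ gives $\sigma(1,\eta)\ge c\mu^{1/p}(1-\eta)\ge b(1-\eta)$.

Let $G(\eta)$ be the objective for $R_n$ in (4), and put

$$
y=(1-w)^{1/p}b(1-b),\qquad A=(1-w+w/\alpha)^{1/p}.
$$

If $b\le\eta\le1$, then $G(\eta)\ge\eta+(1-w)^{1/p}b(1-\eta)\ge b+y$. If $\eta=b-D$ with $D>0$, the two bounds on $\sigma(1,\eta)$ give

$$
G(\eta)-b\ge\max\{(A-1)D,\ y-D\}\ge(1-1/A)\,y.
$$

The last step averages the two terms with weights $1/A$ and $1-1/A$. Since $1/\alpha-1\ge\kappa/\alpha$, we have $1-1/A\ge\kappa\min\{1,w/\alpha\}$.

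(b) The likelihood ratio of $\operatorname{Ber}(z)$ to $\operatorname{Ber}(\mu)$ has $k$th moment

$$
\psi(z)=\mu^{1-k}z^k+(1-\mu)^{1-k}(1-z)^k.
$$

By the definition of $b$, $\psi(b)\le c^k$. Since $\mu^{1-k}=(2c)^k$, we have $\psi''\le Cc^k$ on $[b/2,3b/2]$.

Let $|h|\le b/2$. Keep $T$ uniform, and give $Y$ mean $b+(1-w)h$ on the first set of rounds and $b-wh$ on the second. The linear terms in Taylor's formula cancel, so this shift has $\mathbb EL^k\le c^k(1+Cw(1-w)h^2)$. Its mean loss is $b+w(1-w)h(u-u')$. By Lemma 3,

$$
R_n\ge b+w(1-w)\big(h(u-u')-Ch^2\big).
$$

Take $h$ to be a small constant multiple of $u-u'$. ∎

### A.3 Proof of Proposition 1

Let $\bar Y_t$ be the sample mean. The empirical robust risk is $b+\theta(\phi(\bar Y_t)-b)$. By (9), $\theta_{t+1}=0$ if $\bar Y_t>\mu$ and $\theta_{t+1}=1$ if $\bar Y_t<\mu$.

Let $w_n$ be the fraction of rounds of the first kind and $z_n$ the fraction of neither kind. The central limit theorem gives $\mathbb Ez_n\to0$. Applying Lemma 2(b) to the rounds of the first kind and their complement gives

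$$
\mathcal E_n\ge\kappa\big(w_n(1-w_n)-2z_n\big).
$$

For i.i.d. centered steps with finite positive variance, the fraction of positive partial sums converges in law to $\operatorname{Beta}(1/2,1/2)$ [8]. Hence $\mathbb E[w_n(1-w_n)]\to1/8$. ∎

## Appendix B. Proof of Upper Bounds

### B.1 Concentration and the freezing rule

Let $\hat\sigma_t$ be the tail scale under the empirical law of $X_1,\ldots,X_t$. For a sufficiently large constant $C$, put

$$
\Delta=CH_n/\alpha,\qquad \beta_t(s)=\sqrt{\Delta/(ts^p)}.
$$

**Lemma 4.** *With probability at least $1-1/n$, the following holds for all $t\le n$, $\theta\in\Theta$, $\eta\in I$ and $s$ with $\beta_t(s)\le1$. If either of $\sigma(\theta,\eta)$ and $\hat\sigma_t(\theta,\eta)$ is at most $s$, the other is at most $(1+\beta_t(s))s$.*

*Proof.* Let $V_1,\ldots,V_t\in[0,1]$ be adapted, with conditional means $M_i$, and let $\bar V,\bar M$ denote the averages. For $|\lambda|\le1$, the conditional mean of $e^{\lambda V_i}$ is at most $e^{(\lambda+\lambda^2)M_i}$. Fix $x\ge1$ and set $u=\sqrt{x/t}$. By Markov's inequality, with probability at least $1-2ne^{-x}$,

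$$
|\bar V-\bar M|\le\lambda\bar M+u^2/\lambda\quad\text{for all }\lambda\in\{1/n,2/n,\ldots,1\}.
$$

The number $\lambda^*=u/(u\vee\sqrt{\bar M})$ lies in $[1/n,1]$, so some grid point lies in $[\lambda^*/2,\lambda^*]$. This gives $|\bar V-\bar M|\le3u(u\vee\sqrt{\bar M})$, and hence

$$
\big|\sqrt{\bar V}-\sqrt{\bar M}\big|\le3\sqrt{x/t}. \tag{10}
$$

Apply (10) to $V_i=B^{-p}(\ell(\theta;X_i)-\eta)_+^p$, with $x$ a constant multiple of $H_n$. Take a union bound over $t\le n$ and over $1/n$-nets of the loss class and of $I$. Passing to the nets changes each square root by at most $\sqrt{2p/n}$. If the constant in $\Delta$ is large enough, we obtain uniformly

$$
|\hat\sigma_t^{p/2}-\sigma^{p/2}|\le\tfrac13\sqrt{\Delta/t}.
$$

The claim follows because $(1+\beta/3)^{2/p}\le1+\beta$ for $\beta\in[0,1]$. ∎

We record that, for $\epsilon\in(0,1]$,

$$
t\ge C\Delta\epsilon^{-(p\vee2)}\quad\Longrightarrow\quad s\beta_t(s)\le\epsilon/3\ \text{ for all }s\in[\epsilon,B+1]. \tag{11}
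$$

*Proof of Lemma 1.* Inequality (10) also applies to $V_i=B^{-p}(\ell(\theta_i;X_i)-\eta)_+^p$, and now only a net of $I$ is needed. So the conclusion of Lemma 4 relates the tail terms in the duals of $R_n$ and $\widehat R_n$, with $t=n$ and $\Delta=C\log n/\alpha$. Choose $\epsilon$ to give equality in the hypothesis of (11). We may assume $\epsilon\le1$. At the optimal $\eta$ for either risk, its tail term $\tau$ is at most $B$. Taking $s=\tau\vee\epsilon$ shows that the other tail term is at most $\tau+2\epsilon$. ∎

For the rest of this appendix we work on the event of Lemma 4. Define

$$
W(s)=s+\min\{\eta\in I:\sigma(\theta,\eta)\le s\text{ for some }\theta\},\qquad s\ge0,
$$

and define $\widehat W_t$ in the same way from $\hat\sigma_t$. A pair $(\theta,\eta)$ *attains* $W(s)$ if it solves this minimization. By (4), $W\ge R^\star$. If $s_0\le B$ is the tail scale of an optimal pair, then

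$$
W(s_0)=R^\star,\qquad W(s_0+\epsilon)\le R^\star+\epsilon. \tag{12}
$$

If $\beta=\beta_t(s)\le1$, Lemma 4 gives, for every $u\ge s$,

$$
\widehat W_t((1+\beta)u)\le W(u)+\beta u,\qquad W((1+\beta)u)\le\widehat W_t(u)+\beta u. \tag{13}
$$

To *freeze at time $m$ with floor $u_0$*, where $\beta_m(u_0)\le1$, we minimize an upper confidence bound:

1. Choose $u\ge u_0$ minimizing $\widehat W_m(u)+u\beta_m(u)$.
2. Let $(\theta^\circ,\eta^\circ)$ attain $\widehat W_m(u)$, and set $s^\circ=(1+\beta_m(u))u$.
3. Deploy $\theta^\circ$ in every round after $m$.

**Lemma 5.** *The frozen pair has the following properties.*

*(a) $\sigma(\theta^\circ,\eta^\circ)\le s^\circ$, and $\eta^\circ+s^\circ\le W(s)+3s\beta_m(s)$ for every $s\ge u_0$.*

*(b) If $s\ge s^\circ$, $\beta_t(s)\le1$, and $(\theta,\eta)$ attains $\widehat W_t(2s)$, then $\sigma(\theta,\eta^\circ)\le4s$.*

*Proof.* (a) The first claim is Lemma 4. The minimized value equals $\eta^\circ+s^\circ$. Compare it with the value at $(1+\beta_m(s))s\le2s$, using (13).

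(b) By Lemma 4, $\hat\sigma_t(\theta^\circ,\eta^\circ)\le2s$. The frozen pair is therefore feasible, so $\eta\le\eta^\circ$. Thus $\sigma(\theta,\eta^\circ)\le\sigma(\theta,\eta)\le4s$, again by Lemma 4. ∎

Put $\Sigma=\sum_{t\le m}\sigma(\theta_t,\eta^\circ)^p$. Taking $\eta=\eta^\circ$ in (4) gives

$$
R_n\le\eta^\circ+\big((s^\circ)^p+\Sigma/n\big)^{1/p}\le\eta^\circ+s^\circ+\frac{\Sigma}{n(s^\circ)^{p-1}}. \tag{14}
$$

The first model is always arbitrary and contributes at most $B^p/\alpha\le\Delta$ to $\Sigma$. We will prove $\mathcal E_n\le3\epsilon$, which suffices after rescaling $\epsilon$.

### B.2 Proof of Theorem 1

Freeze at $m=\lceil C\Delta\epsilon^{-(p\vee2)}\rceil\le n$ with floor $\epsilon$. By (11), (12) and Lemma 5(a),

$$
\eta^\circ+s^\circ\le R^\star+2\epsilon,\qquad \epsilon\le s^\circ\le B+2. \tag{15}
$$

Let $a_t=(\Delta/t)^{1/p}$, so that $\beta_t(a_t)=1$ and $\sum_{t\le n}a_t^p\le C\Delta\log n$. We give two rules for choosing $\theta_{t+1}$ when $1\le t<m$.

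*Low threshold.* Deploy a model attaining $\widehat W_t(2s)$ with $s=(B+2)\vee a_t$. Lemma 5(b) gives $\Sigma\le C(m+\Delta\log n)$. The last term of (14) is then at most $\epsilon$ once

$$
n\ge C\Delta(\log n)\,\epsilon^{-(p\vee2)-p}.
$$

*Enlarged radius.* Let $(\theta_{t+1},\eta)$ minimize $\eta+4\hat\sigma_t(\theta,\eta)$ over $\Theta\times I$, and write $\sigma=\sigma(\theta_{t+1},\eta)$. By Lemma 4, each of the true and empirical tail scales is at most twice the other plus $2a_t$. Comparison with the frozen pair gives

$$
\eta+2\sigma\le\eta^\circ+8s^\circ+12a_t.
$$

By (15), we also have $\eta+\sigma\ge R^\star\ge\eta^\circ-s^\circ$. So both $\sigma$ and $\eta-\eta^\circ$ are at most $12(s^\circ+a_t)$, and

$$
\sigma(\theta_{t+1},\eta^\circ)\le\sigma+c(\eta-\eta^\circ)_+\le24c(s^\circ+a_t).
$$

Thus $\Sigma\le C\alpha^{-1}(m(s^\circ)^p+\Delta\log n)$. The last term of (14) is at most $\epsilon$ once

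$$
n\ge C\alpha^{-1}\Delta(\log n)\,\epsilon^{-(p\vee2)-1}.
$$

Use the rule with the smaller requirement. ∎

### B.3 Proof of Theorem 2

The function $\sigma$ is now jointly convex, so $W$ is convex. Let

$$
s_\star=\max\{s:W(s)\le R^\star+\epsilon\},\qquad m_\star=16\Delta s_\star^{2-p}/\epsilon^2.
$$

By (12) and $W(s)\ge s-1/(c-1)$, we have $s_0+\epsilon\le s_\star\le B+1$. Consequently $1\le m_\star\le C\Delta\epsilon^{-(p\vee2)}$. Also $W(s_\star)=R^\star+\epsilon$, so comparison with the chord from $s_0$ to $s_\star$ gives

$$
W(u_2)-W(u_1)\ge(u_2-u_1)\,\epsilon/s_\star\qquad\text{for }s_\star\le u_1\le u_2. \tag{16}
$$

**Step 1: a confidence bound for $s_\star$.** Say that $s$ *passes* at time $t$ if $\beta=\beta_t(s)\le1$ and

$$
\widehat W_t(16s)-\widehat W_t(2s)>\epsilon+18\beta s.
$$

Suppose $s$ passes. Let $u_1=2(1+\beta)s$ and $u_2=16s/(1+\beta)>u_1$. By (13), $W(u_2)>W(u_1)+\epsilon$. By convexity, $W>R^\star+\epsilon$ on $[u_2,\infty)$. Hence $s_\star\le16s$.

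Conversely, suppose $s\ge s_\star(1\vee m_\star/t)^{1/p}$. Then $\beta\le\epsilon/(4s_\star)\le1$. Apply (13) and (16) with $u_1=2s/(1+\beta)$ and $u_2=16(1+\beta)s$ to get

$$
\widehat W_t(16s)-\widehat W_t(2s)\ge14s\epsilon/s_\star-18\beta s>\epsilon+18\beta s.
$$

So $s$ passes. The statistic $s_t=16\inf\{s:s\text{ passes at time }t\}$ therefore satisfies $\beta_t(s_t)\le1$ and

$$
s_\star\le s_t\le16s_\star(1\vee m_\star/t)^{1/p}. \tag{17}
$$

**Step 2: the procedure.** Let $m$ be the first $t$ such that

$$
t\ge16^p\Delta s_t^{2-p}/\epsilon^2.
$$

For $t<m$, let $\theta_{t+1}$ attain $\widehat W_t(4s_t)$. At time $m$, freeze with floor $u_0=(s_m/16)\vee(\Delta/m)^{1/p}$.

The right side of the stopping condition equals $16^{p-1}m_\star(s_t/s_\star)^{2-p}$. Suppose $t<m_\star$. By (17), this quantity exceeds $m_\star$ when $p\le2$. When $p>2$, it is at least $16m_\star(t/m_\star)^{1-2/p}>t$. In neither case does the procedure stop. For $t\ge m_\star$, the quantity is at most $16^pm_\star$. Hence

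$$
m_\star\le m\le Cm_\star\le n.
$$

**Step 3: the served risk.** Since $m\ge m_\star$, we have $s_\star\beta_m(s_\star)\le\epsilon/4$ and $s_\star/16\le u_0\le s_\star$. Lemma 5(a) with $s=s_\star$ gives

$$
W(s^\circ)\le\eta^\circ+s^\circ\le R^\star+2\epsilon.
$$

By (16), $s^\circ\le2s_\star\le2s_t$ for every $t<m$. Lemma 5(b) with $s=2s_t$ now gives $\sigma(\theta_{t+1},\eta^\circ)\le8s_t$. Summing the $p$th powers with (17) yields $\Sigma\le Cs_\star^pm_\star\log n$. Since $s^\circ\ge s_\star/16$, inequality (14) becomes

$$
\mathcal E_n\le2\epsilon+C\,\frac{\Delta\log n}{n}\cdot\frac{s_\star^{3-p}}{\epsilon^2}.
$$

Because $\epsilon\le s_\star\le B+1$, this is at most $3\epsilon$ when $n\ge C\Delta(\log n)\epsilon^{-(p\vee3)}$. ∎

## Appendix C. Proof of Lower Bounds

Throughout, $\gamma>0$ is smaller than a suitable constant. We prove $\mathfrak M_n\ge\kappa\gamma$ under the hypotheses with $\gamma$ in place of $\epsilon$. Taking $\gamma$ to be a large constant multiple of $\epsilon$ then gives the theorems.

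### C.1 Proof of Theorem 3

Each model is of *flat* or *Bernoulli* type, and the coordinates of $X$ are independent. We use a null distribution and $K-1$ alternatives.

*Construction for $p\le2$.* One flat model has constant loss $b$. Under the null, the other $K-1$ models have $\operatorname{Ber}((1+\gamma)\mu)$ losses. The $j$th alternative changes the $j$th of these to $\operatorname{Ber}((1-\gamma)\mu)$. The likelihood ratio of one observation has variance $v\le16\gamma^2\mu$ under the null.

*Construction for $p>2$.* One model has $\operatorname{Ber}(\mu)$ loss. Under the null, each of $K-1$ flat models has loss $1$ with probability $\delta=\alpha(4B\gamma)^p$, and loss $b-\gamma$ otherwise. By (8), its robust risk is

$$
b-\gamma+(1-b+\gamma)\phi(\delta)\ge b+\gamma.
$$

The $j$th alternative makes the $j$th flat loss identically $b-\gamma$. Here $v=\delta/(1-\delta)\le2\delta$.

In both constructions $v\le C\alpha\gamma^{p\vee2}$. We compare the null with the uniform mixture of the alternatives by the usual second-moment calculation [11]. For $m$ observations, the $K-1$ likelihood ratios are independent under the null, so their average has variance

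$$
\frac{(1+v)^m-1}{K-1}.
$$

For $m=n\wedge\lfloor v^{-1}\log K\rfloor$, this is at most $1$. The total variation distance between the two hypotheses is then at most $1/2$.

By (9) and the calculation above, under one hypothesis every flat model has excess risk at least $\kappa\gamma$. Under the other, every Bernoulli model does. Call these hypotheses $\mathbb P_{\rm F}$ and $\mathbb P_{\rm B}$, respectively.

Let $w_t$ be the fraction of the first $t$ rounds that use a flat model. Every distribution above has $R^\star\le b$. Lemma 2(a), combined with (6) in the first construction and monotonicity in the second, gives

$$
\mathcal E_n\ge\kappa(1-w_n)^{1/p}\min\{1,w_n/\alpha\}-\gamma. \tag{18}
$$

The total variation bound implies

$$
\mathbb P_{\rm F}(w_m\ge1/2)+\mathbb P_{\rm B}(w_m<1/2)\ge1/2.
$$

Consider the first event under $\mathbb P_{\rm F}$. If $w_n\ge1/2$, then (5) gives $\mathcal E_n\ge\kappa\gamma$. Otherwise $m/(2n)\le w_n<1/2$, and (18) gives

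$$
\mathcal E_n\ge\kappa\min\{1,m/(\alpha n)\}-\gamma.
$$

Consider the second event under $\mathbb P_{\rm B}$. If $w_n\le1/2$, then (5) again gives $\mathcal E_n\ge\kappa\gamma$. Otherwise $m/(2n)\le1-w_n<1/2$, and (18) gives

$$
\mathcal E_n\ge\kappa(m/n)^{1/p}-\gamma.
$$

The assumed bound on $n$, with a small enough constant, makes both of these lower bounds at least $\gamma$. So under one of the two hypotheses, $\mathcal E_n\ge\kappa\gamma$ with probability at least $1/4$. Since $\mathcal E_n\ge0$, the theorem follows. ∎

### C.2 Proof of Theorem 4

Write $\bar\theta_t$ for the average of the first $t$ parameters.

*The term $\alpha^{-1}\epsilon^{-3}$.* Let $P_\pm$ be the law of $(b,Y)$ with $Y\sim\operatorname{Ber}((1\pm\gamma)\mu)$. The optimal parameter $\theta^\star$ is $0$ under $P_+$ and $1$ under $P_-$. In both cases $R^\star\le b$, and (5) and (9) give $\mathcal E_n\ge\kappa\gamma|\bar\theta_n-\theta^\star|$.

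Take $m=n\wedge\lfloor\kappa\alpha^{-1}\gamma^{-2}\rfloor$. The calculation in C.1 with $K=2$ shows that, under one of $P_\pm$, we have $|\bar\theta_m-\theta^\star|\ge1/2$ with probability at least $1/4$.

On this event, if $|\bar\theta_n-\theta^\star|\ge1/4$, then $\mathcal E_n\ge\kappa\gamma$. Otherwise $|\bar\theta_m-\bar\theta_n|\ge1/4$. Apply Lemma 2(b) to the first $m$ rounds and the rest. Here $w=m/n$ and $(1-w)|u-u'|\ge1/4$. Together with (6), this gives

$$
\mathcal E_n\ge\kappa m/n-\gamma,
$$

which is at least $\gamma$ when $n\le\kappa\alpha^{-1}\gamma^{-3}$.

*The term $\alpha^{-1}\epsilon^{-p}$.* This is the rare-event argument of [7]. Let $X=(0,0)$ except on an event of probability $\delta=\alpha\gamma^p$. On that event, $X=(1,0)$ under one hypothesis and $X=(0,1)$ under the other. The optimal parameters are $1$ and $0$, and (5) and (8) give $\mathcal E_n\ge(\gamma/B)|\bar\theta_n-\theta^\star|$. If $n\delta\le1/2$, the two sample laws are within total variation $1/2$. Under one of them, $\mathbb E\mathcal E_n\ge\gamma/(4B)$. ∎

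## Appendix D. Proof of Theorem 5

Constants in this appendix may depend on $k$ and $\rho$.

### D.1 Upper bound

We use doubly exponential epochs, as in [3], and interpolate within each epoch. For $i\ge0$, let $\theta^{(i)}$ be the given estimator applied to the first $2^{2^i}-1$ observations. Choose $\theta^{(-1)}$ and $\theta_1$ arbitrarily. For $t\ge2$, write $\log_2\log_2t=i+y$ with $i$ an integer and $y\in[0,1)$, and deploy

$$
\theta_t=\cos^2(\pi y/2)\,\theta^{(i-1)}+\sin^2(\pi y/2)\,\theta^{(i)}.
$$

Fix a large $n$. The rounds $t\in[\sqrt n,n]$ involve at most three estimates, each based on at least $n^{1/8}-1$ observations. Let $R^\star+e$ be the largest of their robust risks, so that $\mathbb Ee=O(n^{-a/8})$ uniformly in $P$.

Interpolate their optimal thresholds with the same weights to obtain $\eta_t\in I$, and set $s_t=R^\star+e-\eta_t$. Joint convexity gives $\sigma(\theta_t,\eta_t)\le s_t\le B$. Put

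$$
d_t=\log_2\log_2n-\log_2\log_2t\le\min\Big\{1,\frac{3\log(n/t)}{\log n}\Big\}.
$$

Within an epoch, $\sqrt{s_t}$ is the Euclidean norm of a vector $(A_1\cos(\pi y/2),A_2\sin(\pi y/2))$ with $0\le A_1,A_2\le\sqrt B$. The values agree where epochs meet. Hence $|\sqrt{s_t}-\sqrt{s_n}|\le Cd_t$, and $D=\eta_n-\eta_t=s_t-s_n$ satisfies

$$
|D|\le C(\sqrt{s_t}\,d_t+d_t^2). \tag{19}
$$

We use the uniform smoothness inequality

$$
\tfrac12\big(\|U+V\|_p^q+\|U-V\|_p^q\big)\le\|U\|_p^q+\max\{1,p-1\}\|V\|_p^q,
$$

given in [6] for $p\le2$ and in [2] for $p\ge2$. Take $U=c(\ell(\theta_t;X)-\eta_t)_+$ and $V=cD$. Since $\sigma(\theta_t,\eta_t\pm D)\le\|U\mp V\|_p$,

$$
\sigma(\theta_t,\eta_t+D)+\sigma(\theta_t,\eta_t-D)\le2s_t+C\min\{|D|,\ |D|^qs_t^{1-q}\}\le2s_t+Cd_t^q.
$$

The last step uses (19), with the first term of the minimum when $s_t\le d_t^2$ and the second otherwise.

Duality (3) gives $\sigma(\theta_t,\eta_t-D)\ge R^\star-\eta_t+D=s_t+D-e$. Subtracting,

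$$
\sigma(\theta_t,\eta_n)\le s_n+e+Cd_t^q.
$$

Now take $\eta=\eta_n$ in (4), and bound the tail scales of the rounds before $\sqrt n$ by a constant. Minkowski's inequality gives

$$
\mathcal E_n\le2e+\frac{C}{(\log n)^q}\Big(\frac1n\sum_{t=1}^n\log^{pq}\frac nt\Big)^{1/p}+Cn^{-1/(2p)}.
$$

The average is at most $\int_0^1\log^{pq}(1/x)\,dx<\infty$. Taking expectations proves (a). ∎

### D.2 Lower bound

For $p<2$ we need a distribution on which small changes of model cost more than quadratically.

**Lemma 6.** *There is a random variable $Y\in[0,1]$ with an atom at $1$ and with $b:=R(Y)\in(0,1)$ such that the following holds for the loss (7) and $X=(b,Y)$. If the averages of $\theta_t$ over two halves of the rounds differ by $D$, then*
$$R_n\ge b+\omega(D),\qquad \omega(D)=\frac{\kappa D^q}{\log^2(e/D)},\quad\omega(0)=0.$$

*Proof.* For $p\ge2$, use Lemma 2(b). Suppose $p<2$.

Start with a variable $Y$ that has mass $1-\xi$ at $1$ and mass $\xi/(i(i+1))$ at $2^{-i}$ for each $i\ge1$. For small $\xi>0$, the ratio $\|Y^{p-1}\|_k/\mathbb EY^{p-1}$ is less than $c$. Multiplying $Y$ by an independent $\operatorname{Ber}(\zeta)$ variable multiplies this ratio by $\zeta^{-1/p}$. Choose $\zeta$ to make the ratio equal to $c$, and call the result $Y$.

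The density $L=Y^{p-1}/\mathbb EY^{p-1}$ has $\|L\|_k=c$ and $\mathbb E[LY]=c\|Y\|_p$. By (3) with $\eta=0$, it is optimal. Thus $b=\mathbb E[LY]\in(0,1)$.

For $D>0$, choose an atom $a=2^{-i}\in(bD/4,bD/2]$. Its mass $\nu$ is at least $\kappa/\log^2(e/D)$. Let $\tau\in(0,1/2]$. On $\{Y=a\}$, multiply $L$ by $1-\tau$ in the half with the larger average parameter and by $1+\tau$ in the other half.

This preserves total mass. Since $(p-1)k=p$, it increases $\mathbb EL^k$ by at most $C\tau^2\nu a^p$. The mean loss becomes $b+\frac12\tau\nu L(a)(b-a)D$. Lemma 3 gives

$$
R_n\ge b+(\kappa\tau-C\tau^2)\nu D^p.
$$

Take $\tau$ to be a small constant. ∎

Suppose (b) fails for some procedure. Put $d_j=1/(j\log^{5/4}j)$, a summable sequence. Since $5q/4+2<5$,

$$
r_j:=\sup_P\mathbb E[\mathcal E_{2^j}]=O\big(j^{-q}\log^{-5}j\big)=o(\omega(d_j)).
$$

Let $P_0$ now be the law of $X$ in Lemma 6, let $P_1$ be the point mass at $(b,1)$, and put $A=1/P_0(Y=1)$. For a large integer $N$, set

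$$
J=\lfloor\log_2N\rfloor,\qquad \gamma=\frac{\omega(d_N)}{2A},\qquad P_\pm=(1\mp\gamma)P_0\pm\gamma P_1.
$$

Both $P_\pm$ are probability measures that dominate $(1-A\gamma)P_0$. By concavity, $R(Y)\ge b+\gamma(1-b)$ under $P_+$. Since $P_0=(P_++P_-)/2$, concavity also gives $R(Y)\le b-\gamma(1-b)$ under $P_-$. So the optimal parameter $\theta^\star$ is $0$ under $P_+$ and $1$ under $P_-$, and $R^\star\le b$ under both.

Let $Z_j$ be the average of the first $2^j$ parameters. The two laws of the first $2^J$ observations are within total variation $2\gamma N$, which tends to zero because $q>1$. Hence, under one of $P_\pm$,

$$
\mathbb E|Z_J-\theta^\star|\ge1/4. \tag{20}
$$

Under the same distribution, (5) gives

$$
\mathbb E|Z_N-\theta^\star|\le\frac{r_N}{\gamma(1-b)}\longrightarrow0. \tag{21}
$$

For $J<j\le N$, the two halves of the first $2^j$ rounds have averages that differ by $2|Z_j-Z_{j-1}|$. Lemma 6 and (6) imply, for large $N$,

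$$
\mathbb E\,\omega(|Z_j-Z_{j-1}|)\le r_j+A\gamma\le\omega(d_j).
$$

The ratio $\omega(D)/D$ is increasing, so $D\le d_j+d_j\,\omega(D)/\omega(d_j)$ for all $D\in[0,1]$. Therefore $\mathbb E|Z_j-Z_{j-1}|\le2d_j$, and

$$
\mathbb E|Z_N-Z_J|\le2\sum_{j>J}d_j\longrightarrow0.
$$

This contradicts (20) and (21), and proves (b). ∎
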